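# Sharp tolerance exponents for the inexact implicit method with distance errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the implicit method for general mixed variational inequalities when each iterate is only required to be close to the exact one. The space is finite-dimensional, the penalty parameter is fixed, and the operator is monotone and uniformly α-Hölder at small distances, with 0 < α < 1. For every relaxation factor γ ∈ (0,2) we determine the critical summability exponent of nonincreasing absolute and relative tolerances, both for monotone operators and for convex gradients. For gradients the exponents jump at γ = 1, and the relative exponent tends to infinity as α → 1. Beyond each exponent we construct divergent sequences in dimension at most seven. For merely continuous gradients and γ = 1, no positive tolerance sequence guarantees convergence.

**Keywords** General mixed variational inequalities · Implicit methods · Inexact methods · Hölder continuity · Counterexamples

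**Mathematics Subject Classification** 49J40 · 65K15 · 47H05

## 1 Introduction

The implicit method solves a monotone variational inequality through a sequence of nonlinear equations, and it needs no Lipschitz constant. He [5] showed that these equations may be solved with square summable relative residuals. Zeng and Yao [12] used summable absolute errors. Bnouhachem and Noor [1] extended the relative criterion to general mixed quasi variational inequalities with a continuous operator and a relaxation factor $\gamma\in[1,2)$.

To compare the two criteria, formulas (5.14) and (5.15) of [1] derive from them the bounds

$$\|g(u^{k+1})-g(u^{k+1}_{exact})\|\le\eta_k\|r(u^k,\rho)\|\qquad\text{and}\qquad\|g(u^{k+1})-g(u^{k+1}_{exact})\|\le\eta_k .$$

We ask whether these weaker bounds can themselves serve as the criteria. Such distance tests are classical for the proximal point method [11], and they describe, for instance, the rounding of an iterate. For a Lipschitz operator they are equivalent to residual tests up to a constant. For an $\alpha$-Hölder operator the answer is given by the following exponents.

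| Case | Operator | $\gamma$ | Absolute test: $q$ | Relative test: $p$ |
|---|---|---|---|---|
| I | monotone | $(0,2)$ | $\alpha$ | $2\alpha/(2-\alpha)$ |
| II | convex gradient | $(0,1)$ | $\alpha$ | $2\alpha/(2-\alpha-\alpha^2)$ |
| III | convex gradient | $[1,2)$ | $\min\{1,\alpha+\alpha^2\}$ | $2\min\{1,\alpha+\alpha^2\}/(2-\alpha-\alpha^2)$ |

Let $\sigma$ be any of the six entries, and let the tolerances be positive and nonincreasing. Under the assumptions of Section 2, the iterates converge if $\sum\eta_k^\sigma<\infty$ (Theorem 4.1). They can diverge if $\limsup k\eta_k^\sigma=\infty$ (Theorem 5.1). Thus no entry can be increased.

The restriction $\gamma\ge1$ plays no role in the proof in [1], but here it changes the answer. Also, for gradients with $\alpha$ near 1, the weaker test admits tolerances far from square summable.

## 2 Preliminaries

Let $H$ be a finite-dimensional Hilbert space, let $T,g:H\to H$, and let $\varphi$ be proper, convex and lower semicontinuous. We seek $u^*$ such that

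$$\langle T(u^*),g(v)-g(u^*)\rangle+\varphi(g(v))-\varphi(g(u^*))\ge0,\qquad\forall v\in H. \tag{2.1}$$

This is the problem of [1] with a bifunction independent of its second argument. For a fixed $\rho>0$, its solutions are the zeros of

$$r(u,\rho)=g(u)-(I+\rho\partial\varphi)^{-1}[g(u)-\rho T(u)].$$

**Assumptions.**

- $g$ is a homeomorphism, and (2.1) has a solution.
- $T$ is $g$-monotone, that is, $T\circ g^{-1}$ is monotone.
- For some $\alpha\in(0,1)$ and $\Lambda>0$, we have $\|T(u)-T(v)\|\le\Lambda\|g(u)-g(v)\|^\alpha$ whenever $\|g(u)-g(v)\|\le1$.
- In Cases II and III, $T\circ g^{-1}$ is the gradient of a convex function.

Put $x=g(u)$ and $F=\rho T\circ g^{-1}$, and rename $\rho\varphi$ as $\varphi$. Convergence in $x$ and in $u$ are equivalent. In Cases II and III write $F=\nabla f$. Subdividing a segment gives

$$\|F(x)-F(x')\|\le C(\|x-x'\|^\alpha+\|x-x'\|). \tag{2.2}$$

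To each $x$ we attach

$$a=F(x),\qquad z=x+a,\qquad y=(I+\partial\varphi)^{-1}(x-a),\qquad r=r(x)=x-y.$$

Then $r-a\in\partial\varphi(y)$. Indices, primes, hats and stars on $x$ carry over to these quantities, and $x^*$ denotes a solution. Set

$$\nu=\begin{cases}\alpha&\text{in Case I},\\ \alpha+\alpha^2&\text{in Cases II and III},\end{cases}\qquad\omega=\frac{1+\alpha}{1-\alpha}.$$

In every case $\alpha\le q\le\min\{1,\nu\}$ and $p=2q/(2-\nu)$. Up to the end of Section 4, constants $C$ depend only on $\alpha,\gamma,\rho,\Lambda$ and $\sup_k\eta_k$.

## 3 Basic results

For two points $x,x'$ write $\Delta x=x-x'$, and similarly for the other quantities. The first lemma is standard; compare [1, Lemma 3.2] and [8].

**Lemma 3.1** *Each of $\|\Delta x\|,\|\Delta a\|,\|\Delta r\|$ is at most $\|\Delta z\|$, and*

$$\|\Delta z-\gamma\Delta r\|^2\le\|\Delta z\|^2-\gamma(2-\gamma)\|\Delta r\|^2-2\gamma\langle\Delta x,\Delta a\rangle. \tag{3.1}$$

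*Proof* Monotonicity of $\partial\varphi$ gives $\langle\Delta x-\Delta r,\Delta r-\Delta a\rangle\ge0$. Equivalently, $\langle\Delta z,\Delta r\rangle\ge\|\Delta r\|^2+\langle\Delta x,\Delta a\rangle$. All assertions follow from this and $\langle\Delta x,\Delta a\rangle\ge0$. □

Next we treat Hölder smoothness as Lipschitz smoothness with an additive error, as in [2].

**Lemma 3.2** *If $F=\nabla f$ and $0<\mu\le1$, then*

$$\mu\|\Delta a\|^2\le C(\langle\Delta x,\Delta a\rangle+\mu^\omega). \tag{3.2}$$

*Proof* For any vector $h$ we have $\|h\|^{1+\alpha}\le\|h\|^2/\mu+\mu^\omega$. Convexity and (2.2) therefore give

$$f(x')+\langle a',x+h-x'\rangle\le f(x+h)\le f(x)+\langle a,h\rangle+C(\|h\|^2/\mu+\mu^\omega).$$

Take $h=-\mu\Delta a/(2C)$ and use $f(x)-f(x')\le\langle a,\Delta x\rangle$. □

We also need the Douglas–Rachford envelope [10],

$$E(x)=f(x)+\varphi(y)-\langle a,r\rangle+\tfrac12\|r\|^2.$$

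**Lemma 3.3** *If $F=\nabla f$, then*

$$E(x)-E(x')\ge\langle r',\Delta z\rangle-\langle\Delta a,r+r'\rangle, \tag{3.3}$$

*and $|E(x)-E(x^*)|\le\|r\|\,\|z-z^*\|$.*

*Proof* Add the inequalities $f(x)-f(x')\ge\langle a',\Delta x\rangle$ and $\varphi(y)-\varphi(y')\ge\langle r'-a',\Delta y\rangle$. Substituting $\Delta y=\Delta z-\Delta a-\Delta r$ gives (3.3), with an additional term $\frac12\|\Delta r\|^2$ on the right. For the last assertion, apply (3.3) to the pairs $(x,x^*)$ and $(x^*,x)$. □

## 4 Inexact implicit method and convergence analysis

The *exact successor* $\hat x$ of $x$ is the unique solution of

$$\hat x+F(\hat x)=x+F(x)-\gamma r(x). \tag{4.1}$$

By Lemma 3.1, every $x'$ satisfies

$$\|x'-\hat x\|\le\|x'+F(x')-x-F(x)+\gamma r(x)\|. \tag{4.2}$$

The method of [1] controls the right side of (4.2). We control only the left side.

**Step 0.** Choose $x_0$, $\gamma\in(0,2)$ and bounded tolerances $\eta_k\ge0$. Set $k=0$.

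**Step 1.** Let $\hat x_{k+1}$ be the exact successor of $x_k$. Choose $x_{k+1}$ so that $\varepsilon_k=\|x_{k+1}-\hat x_{k+1}\|$ satisfies the selected test,

$$\text{(A)}\quad\varepsilon_k\le\eta_k\qquad\text{or}\qquad\text{(R)}\quad\varepsilon_k\le\eta_k\|r_k\|.$$

**Step 2.** Increase $k$ by one and return to Step 1.

By (2.2),

$$z_{k+1}=z_k-\gamma r_k+e_k,\qquad\|e_k\|\le C(\varepsilon_k^\alpha+\varepsilon_k). \tag{4.3}$$

Fix a solution $x^*$ and put

$$V_k=\begin{cases}\|z_k-z^*\|^2&\text{in Cases I and II},\\ \|x_k-x^*\|^2+\|a_k-a^*\|^2&\text{in Case III},\end{cases}\qquad W_k=\sqrt{1+V_k}.$$

In all cases $V_k\le\|z_k-z^*\|^2\le2V_k$.

**Lemma 4.1** *Under either test,*

$$V_{k+1}\le V_k-\gamma(2-\gamma)\|r_k\|^2+CW_k^{2-q}\varepsilon_k^q. \tag{4.4}$$

*Proof* Both tests give $\varepsilon_k\le CW_k$. It therefore suffices to bound the error term by $C[W_k(\varepsilon_k^q+\varepsilon_k)+\varepsilon_k^2]$. In Cases I and II this follows from (3.1) and (4.3).

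In Case III, let $\hat V$ be the value of $V$ at $\hat x=\hat x_{k+1}$, and put $\hat m=\langle\hat x-x^*,\hat a-a^*\rangle\ge0$. Then (3.1) reads

$$\hat V+2\hat m\le V_k-\gamma(2-\gamma)\|r_k\|^2+2(1-\gamma)\langle x_k-x^*,a_k-a^*\rangle.$$

The last term is nonpositive because $\gamma\ge1$. With $d=\|a_{k+1}-\hat a\|$ we have

$$V_{k+1}\le\hat V+2W_k\varepsilon_k+\varepsilon_k^2+2d\|\hat a-a^*\|+d^2.$$

For $d>0$, Young's inequality and (3.2) with $\mu=\min\{1,d^{1-\alpha}\}$ give

$$2d\|\hat a-a^*\|\le2\hat m+C(\mu^\omega+d^2/\mu)\le2\hat m+C(d^{1+\alpha}+d^2).$$

Finally, (2.2) gives $d^{1+\alpha}+d^2\le C(\varepsilon_k^\nu+\varepsilon_k^2)\le C(\varepsilon_k^q+\varepsilon_k^2)$. □

When $q<\nu$, this inequality alone does not reach the exponent $p$. We also have to compare iterates that are many steps apart.

**Lemma 4.2** *Let $F=\nabla f$, and suppose that $\|z_k-z^*\|\le B$ for all $k$. There is a constant $C_0$ with the following property. Let $L\ge1$ and $h\ge C_0L^2$ be integers. Let $I$ be a finite interval of integers, and let $I'\subset[0,\infty)$ be obtained by adding $3h$ indices at each end. Then*

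$$\sum_{k\in I}\|r_k\|^2\le\frac14\sum_{k\in I'}\|r_k\|^2+C\sum_{k\in I'}\Big(L^2\|e_k\|^2+\frac{B^2}{h^2}+L^{-2\omega}\Big). \tag{4.5}$$

*Proof* Put

$$\Sigma=\sum_{I'}\|r_k\|^2,\qquad\mathcal E=L^2\sum_{I'}\|e_k\|^2,\qquad Q=\frac{L^2\Sigma}{h}+\sqrt{\Sigma\mathcal E}+\mathcal E .$$

Let $\chi_k=(1-\operatorname{dist}(k,I)/h)_+$. For $1\le j\le L$ write $D_jz_k=z_k-z_{k-j}$, and likewise for other sequences. By (4.3), the sum of $\|D_jz_k\|^2$ over the indices within distance $h$ of $I$ is at most $CL^2(\Sigma+\mathcal E)$.

Applying (3.1) to $x_k$ and $x_{k-j}$ gives

$$\gamma(2-\gamma)\|D_jr_k\|^2+2\gamma\langle D_jx_k,D_ja_k\rangle\le\|D_jz_k\|^2-\|D_jz_{k+1}\|^2+2\|D_jz_{k+1}\|\,\|D_je_k\|.$$

Multiply by $\chi_k$ and sum by parts. Using the Cauchy–Schwarz inequality, and then (3.2) with $\mu=L^{-2}$, we obtain

$$\sum\chi_k\|D_jr_k\|^2\le CQ,\qquad L^{-2}\sum\chi_k\|D_La_k\|^2\le C(Q+|I'|L^{-2\omega}). \tag{4.6}$$

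Write $E_k=E(x_k)-E(x^*)$ and apply (3.3) to $(x_{k-L},x_k)$. We have

$$z_{k-L}-z_k=\gamma Lr_k-\sum_{j=1}^L(\gamma D_jr_k+e_{k-j}),\qquad r_{k-L}+r_k=2r_k-D_Lr_k.$$

Division by $L$ and Young's inequality yield

$$\frac\gamma2\|r_k\|^2\le\frac{E_{k-L}-E_k}{L}+\frac CL\sum_{j=1}^L\big(\|D_jr_k\|^2+\|e_{k-j}\|^2\big)+C\|D_Lr_k\|^2+\frac C{L^2}\|D_La_k\|^2.$$

Multiply by $\chi_k$ and sum. By Lemma 3.3, the first term on the right contributes

$$\frac1L\sum(\chi_{k+L}-\chi_k)E_k\le\frac Bh\sqrt{|I'|\Sigma}.$$

By (4.6), the other terms contribute at most $C(Q+|I'|L^{-2\omega})$. For large $C_0$, Young's inequality now gives (4.5). □

**Theorem 4.1** *The iterates converge to a solution under each of the following conditions:*

*(a) test (A) holds and $\sum\eta_k^q<\infty$;*

*(b) test (R) holds and $\sum\eta_k^{2q/(2-q)}<\infty$;*

*(c) test (R) holds, $\{\eta_k\}$ is nonincreasing and $\sum\eta_k^p<\infty$.*

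*Proof* It suffices to prove that $\{W_k\}$ is bounded and $\sum\varepsilon_k^q<\infty$. Indeed, (4.4) then shows that $r_k\to0$ and that $V_k$ converges for every choice of $x^*$. Any cluster point is a solution, and choosing it as $x^*$ gives $V_k\to0$.

(a) Here $W_{k+1}^2\le(1+C\eta_k^q)W_k^2$, and both claims follow.

(b) Young's inequality in (4.4) gives

$$W_{k+1}^2\le\big(1+C\eta_k^{2q/(2-q)}\big)W_k^2-\tfrac12\gamma(2-\gamma)\|r_k\|^2.$$

Hence $\{W_k\}$ is bounded and $\sum\|r_k\|^2<\infty$. Hölder's inequality gives $\sum\varepsilon_k^q<\infty$.

(c) Case I is covered by (b), so let $F=\nabla f$. Then $2-\nu=(2+\alpha)(1-\alpha)$. We may replace $\eta_k$ by $\max\{\eta_k,(k+1)^{-1/p'}\}$ for any $p'\in(0,p)$. For a large power of two $n$, put

$$\eta=\eta_{n/2},\qquad L=\lfloor\eta^{-\alpha/(2+\alpha)}\rfloor,\qquad J=2\log_2n,\qquad h=\lfloor n/(6J)\rfloor.$$

Since $q\ge\alpha$,

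$$\frac{2\alpha}{p(2+\alpha)}\le1-\alpha<1,\qquad\frac{\omega\alpha}{p(2+\alpha)}=\frac\nu{2q}<1.$$

Fix $p'$ so close to $p$ that $\max\{L^2,L^\omega\}\le n^{1-\vartheta}$ for some fixed $\vartheta>0$. Then $h\ge C_0L^2$ and $h\ge L^\omega$ for large $n$. Moreover, (4.3) gives, for $k\ge n/2$,

$$L^2\|e_k\|^2\le CL^{-2(1+\alpha)}\|r_k\|^{2\alpha}+C(L\eta)^2\|r_k\|^2.$$

Here $L\eta\to0$. For any fixed $\kappa>0$ and large $n$, the right side is therefore at most $\kappa\|r_k\|^2+C_\kappa L^{-2\omega}$.

Suppose first that $B=\sup W_k<\infty$. For $0\le j\le J$, let $\Sigma_j$ be the sum of $\|r_k\|^2$ over $[n-3jh,2n+3jh]\subset[n/2,5n/2]$. With $\kappa$ small enough, Lemma 4.2 gives

$$\Sigma_j\le\tfrac12\Sigma_{j+1}+CB^2nL^{-2\omega}\qquad(0\le j<J).$$

Also $\Sigma_J\le CB^2n$ and $2^{-J}\le L^{-2\omega}$. Hence $\Sigma_0\le CB^2n\eta^{2\nu/(2-\nu)}$, and Hölder's inequality gives

$$\sum_{n\le k<2n}\varepsilon_k^q\le CB^qn\,\eta^{q+q\nu/(2-\nu)}=CB^qn\,\eta_{n/2}^p.$$

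Sum this over the powers of two $n\ge n_1$, where $n_1$ is a large power of two independent of $B$. Monotonicity of the tolerances yields

$$\sum_{k\ge n_1}\varepsilon_k^q\le CB^q\sum_{k\ge n_1/4}\eta_k^p. \tag{4.7}$$

By (4.4),

$$B^2\le\max_{k\le n_1}W_k^2+CB^2\sum_{k\ge n_1/4}\eta_k^p.$$

After increasing $n_1$, still independently of $B$, we get $B^2\le2\max_{k\le n_1}W_k^2$.

For an arbitrary run, replace all steps after time $N\ge n_1$ by exact steps. The modified run satisfies (R) and is bounded by (4.4), so the last estimate applies to it. That estimate does not depend on $N$. Hence the original run is bounded, and (4.7) applies to it as well. □

**Remark 4.1** Parts (a) and (b) remain valid for the self-adaptive parameters of [1], which change by factors of at most $1+\tau_k$ with $\sum\tau_k<\infty$. These parameters stay in a compact subinterval of $(0,\infty)$, and each change multiplies $V_k$ by at most $(1+\tau_k)^2$. Part (c) is proved only for a fixed, or eventually fixed, parameter.

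## 5 Divergent examples

**Theorem 5.1** *Fix $\alpha\in(0,1)$, one of the three cases, and $\gamma$ in its range. Put $\sigma=q$ for test (A) and $\sigma=p$ for test (R). Let $\{\eta_k\}$ be positive and nonincreasing, with $\limsup k\eta_k^\sigma=\infty$. Then some problem in that case satisfies all the assumptions and has a nonconvergent run obeying the test. One can take $g=I$ and $\varphi$ the indicator of a subspace, with $\dim H\le2$ for (A) and $\dim H\le7$ for (R).*

We combine two independent blocks. In the first, errors of size $\varepsilon$ move the iterate at speed $\varepsilon^q$. In the second, the residual stays at least of order $\varepsilon^{\nu/2}$, which makes such errors admissible under (R). The construction is repeated at rapidly decreasing scales.

In each block $\varphi$ is the indicator of a subspace $K$, so that

$$r(x)=\Pi_KF(x)+\Pi_{K^\perp}x,$$

where $\Pi$ denotes orthogonal projection. We use the following terms.

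- An *$\varepsilon$-orbit* is a finite sequence in which each point after the first is within $\varepsilon$ of the exact successor of the preceding one.
- A *ramp* of height $w$ on $[s_0,s_1]$ equals $0$ to the left of the interval and $w$ to the right, and is affine in between. Its Hölder constant is $w/(s_1-s_0)^\alpha$.
- A *small perturbation* is a family $P_\varepsilon$ of Lipschitz monotone maps, which are convex gradients in Cases II and III. For small $\varepsilon$, their $\alpha$-Hölder constants at distances at most 1 have a bound depending only on $\gamma$. As $\varepsilon\to0$, they tend to zero locally uniformly, and $\sup_{\|x-x'\|\le1}\|P_\varepsilon(x)-P_\varepsilon(x')\|\to0$.
- Each block has a specified nonempty family of *rest states* $(F,x)$. Here $F$ is Lipschitz and belongs to the case considered, and $x$ is a solution for $F$.
- An orbit of $F$ *settles* if its continuation by exact steps converges geometrically to a point in the closure of $\{x:(F,x)\text{ is a rest state}\}$.

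Throughout, $\delta=\varepsilon^\alpha$ and $A=\delta^\alpha$. Thus $\varepsilon=o(\delta)$ and $\delta=o(A)$.

**Lemma 5.1** *Let $F$ be Lipschitz and monotone, with solution set $S\neq\emptyset$. Suppose that near each solution $\operatorname{dist}(x,S)\le C\|r(x)\|$ for some $C$. Then every exact run converges geometrically. This bound holds whenever $F$ is piecewise affine.*

*Proof* The run converges by Theorem 4.1. With $Z=(I+F)S$, eventually $\operatorname{dist}(z_k,Z)\le C'\|r_k\|$. By (3.1) this distance decays geometrically, and it bounds $\|r_k\|$. So the step lengths decay geometrically. For the last assertion, apply Hoffman's bound [6] to each affine piece of $r$ that contains the solution. □

By (3.1), an exact run from $x$ also stays within $\|z-z^*\|$ of each solution $x^*$.

**Lemma 5.2** *There is a block of dimension at most 2 in which the origin solves the problem of every rest state, and the following holds. For each rest state $(F,x)$ there are $C_1$ and a small perturbation such that, for small $\varepsilon$, the map $F+P_\varepsilon$ has an $\varepsilon$-orbit of at most $C_1\varepsilon^{-q}$ steps. This orbit starts at $x+o(1)$, ends at distance at least 1 from its start, and settles.*

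*Proof* If $q=1$, take $K=\mathbb R$ and $F=P_\varepsilon=0$, let every point be at rest, and move by $\varepsilon$ at each step. Otherwise use coordinates $(v,t)\in\mathbb R^2$ and write $x=(v_0,t_0)$.

*Case I.* Let $K=\{t=0\}$ and $F(v,t)=(-t,\ v+\xi(t))$, where $\xi$ is a finite sum of ramps on compact subintervals of $(0,\infty)$. This map is monotone and $r=(-t,t)$. All points of $K$ are at rest. Equation (4.1) becomes

$$2\hat t+\xi(\hat t)=\xi(t)+2(1-\gamma)t,\qquad\hat v=v+\hat t-(1-\gamma)t.$$

Add to $\xi$ a ramp on $[\delta,\delta+\varepsilon]$ of height $w=2\gamma\delta-2(1-\gamma)\varepsilon$. For small $\varepsilon$ the old ramps vanish there, and the successor of $(v,\delta+\varepsilon)$ is $(v+w/2,\delta)$. An error of size $\varepsilon$ restores $t$. The speed is $w/2\sim\gamma\varepsilon^\alpha$, and the orbit settles by Lemma 5.1.

*Case III, $q<1$.* Let $K=\{t=0\}$. A rest state has $v_0\le0$, $t_0=0$, and a piecewise affine gradient $F$ vanishing on $\{v\le0,\ t<\tau\}$ for some $\tau>0$. Put

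$$\theta=\frac{\delta}{|v_0|+2},\qquad s=t+\theta v,\qquad w=\xi(s),\qquad P_\varepsilon=(\theta w,w).$$

Here $\xi$ is the sum of a ramp of height $A$ on $[\delta,2\delta]$ and a ramp of height $10\delta$ on $[2\delta,2\delta+\varepsilon]$. Where $F$ vanishes, (4.1) is equivalent to

$$\hat v+\theta\hat w=v+(1-\gamma)\theta w,\qquad\hat s+(1+\theta^2)\hat w=s+(1+\theta^2)w-\gamma(t+\theta^2w). \tag{5.1}$$

Suppose that $s=2\delta+\varepsilon$ and $v_0-1\le v\le v_0$. Then $2\delta\le t\le4\delta$ and $0<\gamma(t+\theta^2w)\le10\delta$. So $\hat s$ remains on the second ramp, and a change of at most $\varepsilon$ in $\hat t$ restores $s$. Moreover,

$$\hat v-v=-\gamma\theta A(1+o(1)),$$

which is of order $\delta A=\varepsilon^q$. For small $\varepsilon$, all these points lie where $F=0$.

Start at $v=v_0$ and stop once $v\le v_0-1$. The exact continuation stays within $O(A)$ of the solution $(v,0)$. By Lemma 5.1 it converges geometrically, and its limit is at rest.

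*Case II.* Let $K=\mathbb R^2$. The operators are finite sums of maps $x'\mapsto\xi(\langle\mathbf n,x'\rangle)\mathbf n$, with $\xi$ a ramp and $\mathbf n$ a unit vector. A rest state has $|v_0|<2$ and $t_0>0$, with every summand vanishing on $[-3,3]\times(-\infty,t_0+\tau]$ for some $\tau>0$. The summands have nonnegative potentials that vanish at the origin. Hence the solutions are exactly their common zeros.

Let $\mathbf e=(0,1)$ and $\kappa=\min\{1,t_0,\tau\}/10$. Choose a unit vector $\mathbf n\ne\mathbf e$ so close to $\mathbf e$ that the line $\ell=x+\mathbf n^\perp$ stays within $\kappa/2$ of height $t_0$ for $|v|\le3$. Tilt it so that it descends to the left if $v_0\ge0$, and to the right otherwise. Put

$$P_\varepsilon(x')=\xi_1(\langle\mathbf n,x'-x\rangle)\mathbf n+\xi_2(\langle\mathbf e,x'\rangle)\mathbf e.$$

The ramp $\xi_2$ has height $\delta$ on $[t_0-2\kappa,t_0-\kappa]$. The ramp $\xi_1$ lies on $[0,\varepsilon]$ and has height

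$$w=\frac{\gamma\delta\langle\mathbf e,\mathbf n\rangle-\varepsilon}{1-\gamma}.$$

This height is positive for small $\varepsilon$ because $\gamma<1$. Substitution in (4.1) shows that the exact step from a point of $\ell+\varepsilon\mathbf n$ with $|v|\le2$ is

$$(1-\gamma)w\mathbf n-\gamma\delta\mathbf e=-\varepsilon\mathbf n-\gamma\delta(\mathbf e-\langle\mathbf e,\mathbf n\rangle\mathbf n).$$

The error $\varepsilon\mathbf n$ returns the iterate to $\ell+\varepsilon\mathbf n$. Starting from $x+\varepsilon\mathbf n$, it thus slides down this line at a speed of order $\delta=\varepsilon^q$.

Stop once $v$ has changed by at least 1, so that $|v|\le1+o(1)$. The exact continuation stays within $3\kappa$ of the solution $(v,t_0-2\kappa)$, and it converges geometrically by Lemma 5.1. Its limit satisfies $|v|<2$ and $0<t\le t_0-2\kappa$. The points just below this limit are at rest for $F+P_\varepsilon$. □

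**Lemma 5.3** *There is a block of dimension at most 4 with the following property. For each rest state $(F,x)$ and each $C_1$, there are $c_1>0$ and a small perturbation such that, for small $\varepsilon$ and every $n\le C_1\varepsilon^{-q}$, the map $F+P_\varepsilon$ has an $\varepsilon$-orbit of $n$ steps. This orbit starts at $x+o(1)$, satisfies $\|r\|\ge c_1\varepsilon^{\nu/2}$ throughout, and settles. The solution set for $F+P_\varepsilon$ is a nonempty compact subset of that for $F$.*

*Proof* A state is at rest if $x\in K$ and $F$ vanishes near $x$.

*Case I.* Let $K$ be the whole plane $\mathbb C$, and let $F=0$ on the disc of radius $3R$ about $x$. Translate coordinates so that $x=R$. Put $\theta=\sqrt\delta$ and

$$P_\varepsilon(se^{i\phi})=\theta\,(\psi(s)+i\chi(s))\,e^{i\phi},$$

where

$$\psi(s)=3\min\{(s-\varepsilon)_+,2\varepsilon\},\qquad\chi(s)=\min\{s,3(s-2\varepsilon)_+\}.$$

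The Lipschitz constant of $P_\varepsilon$ is $O(\theta)$. The symmetric part of its Jacobian is positive semidefinite if $4\psi'\psi/s\ge(\chi'-\chi/s)^2$. On $(2\varepsilon,3\varepsilon)$ the left side is at least 18 and the right side is at most 9. Elsewhere the right side vanishes. So $P_\varepsilon$ is monotone.

The exact run of the linear map $x'\mapsto i\theta x'$ is $R\lambda^j$, where

$$\lambda=\frac{1+i(1-\gamma)\theta}{1+i\theta},\qquad e^{-\delta}\le|\lambda|^2\le1.$$

For $j\le C_1/\delta$ its modulus lies in $[Re^{-C_1/2},R]$. There $F+P_\varepsilon$ differs from the linear map by a radial vector of length $6\theta\varepsilon$. By (4.2) the same points form an $\varepsilon$-orbit of $F+P_\varepsilon$ once $12\theta\le1$. Along it, $\|r\|\ge Re^{-C_1/2}\varepsilon^{\alpha/2}$.

The new solution set is convex, contains the disc $|x'|\le\varepsilon$, and has no other points near that disc. So it equals the disc, whose interior points are at rest. The error bound of Lemma 5.1 follows from $\|P_\varepsilon\|\ge\theta\psi$. Hence the orbit settles.

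*Cases II and III.* Use $(v,t)\in\mathbb C^2$ and $K=\{t=0\}$, and translate $x$ to the origin. Put

$$\theta=\sqrt{\delta/A},\qquad s_0=2\delta,\qquad s_1=2\delta+\varepsilon,\qquad U=s_0+(1+\theta^2)A.$$

Define $A_1$ by

$$(1-\gamma)s_1+(1+(1-\gamma)^2\theta^2)A_1=U.$$

Then $A_1-A\sim\gamma(4-\gamma)\delta>0$. Let $\xi$ be the sum of a ramp of height $A$ on $[\delta,s_0]$ and a ramp of height $A_1-A$ on $[s_0,s_1]$. Set

$$s=t+\theta v,\qquad w=\xi(|s|)\,s/|s|,\qquad P_\varepsilon=(\theta w,w).$$

This is the gradient of the convex function $\int_0^{|s|}\xi$. The Hölder constant of $s\mapsto w$ is at most three times that of $\xi$, so $P_\varepsilon$ is a small perturbation. Equations (5.1) hold again, now over $\mathbb C$.

We seek a point with $s=s_1$ whose successor has $\hat v=\lambda v$ and $\hat s=\lambda s_0$, where $|\lambda|=1$. Put $v'=v+(1-\gamma)\theta A_1$ and $G=A-(1-\gamma)A_1\sim\gamma A$. Then (5.1) reduces to

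$$\lambda(v'+\theta G)=v',\qquad(\lambda-1)U=\gamma\theta v'.$$

Both equations hold if

$$\lambda+\lambda^{-1}=2-\frac{\gamma\theta^2G}{U},\qquad v'=\frac{(\lambda-1)U}{\gamma\theta}.$$

Since $\gamma\theta^2G/U\sim\gamma^2\theta^2$, we get $|\lambda|=1$ and $|\lambda-1|\sim\gamma\theta$. Hence $\tilde x=(v,s_1-\theta v)$ has norm $O(A)$, and its successor is at distance $\varepsilon$ from $\lambda\tilde x$. By rotational symmetry, the points $\lambda^j\tilde x$ form an $\varepsilon$-orbit of any desired length, inside the region where $F=0$. Along it,

$$\|r\|\ge\theta A_1\ge\sqrt{\delta A}=\varepsilon^{\nu/2}.$$

As in Case I, the new solution set is a disc, namely $\{t=0,\ |v|\le\sqrt{\delta A}\}$, and the points of its relative interior are at rest. Near this disc $r=(\theta w,t)$ and $|w|=(A/\delta)(|s|-\delta)_+$. This gives the error bound of Lemma 5.1, so the orbit settles. □

*Proof of Theorem 5.1* Replacing $\eta_k$ by $\min\{\eta_k,1/\log(k+2)\}$, we may assume that $\eta_k\to0$.

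For (A), use the block of Lemma 5.2. For (R), take the product of both blocks with one unconstrained coordinate $\zeta$, carrying the operator $\min\{\zeta_+^2,1\}$. Run this coordinate exactly from $\zeta_0=1/4$. By (4.1), $\zeta_k(1-2\zeta_k)\le\zeta_{k+1}\le\zeta_k$, so $\zeta_k\ge1/(4k+4)$. Under either test, therefore, every error smaller than

$$\beta_k=\eta_k/(4k+4)^2$$

is admissible at time $k$.

We build the operator and the run in stages. Suppose that the blocks are at rest at time $k_0$, and take $C_1$ and $c_1$ from the lemmas. Put $\varepsilon=c\,\eta_N^{\sigma/q}$. Since $p/q=2/(2-\nu)$, we can fix $c>0$, independently of $N$, so that

$$\varepsilon<\eta_N\quad\text{for (A)},\qquad 2\varepsilon<c_1\eta_N\varepsilon^{\nu/2}\quad\text{for (R)}.$$

By hypothesis there are arbitrarily large $N$ with $k_0+1+C_1\varepsilon^{-q}\le N$. Choose one, add the perturbations, and extend the run as follows.

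1. Jump to the starting points of the orbits. The error is $o(1)$, so it is below $\beta_{k_0}$ for large $N$.
2. Follow the orbits until that of Lemma 5.2 ends. These steps occur before time $N$, so they satisfy the test strictly.
3. Take exact steps. The blocks converge geometrically, while $\beta_k\ge k^{-2-1/\sigma}$ infinitely often. At some time, an error smaller than $\beta_k$ therefore brings the blocks to rest.

Each stage imposes finitely many strict inequalities. Adding a continuous monotone map $P$ changes $r(x)$ by at most $\|P(x)\|$. By (4.2), it changes $\hat x$ by at most $\|P(\hat x)\|+3\|P(x)\|$. We may thus choose the successive perturbations $P_j$ so small that their sum converges locally uniformly and preserves all these inequalities.

We can also preserve Hölder continuity. Put $h_0=1$. At stage $j$, make $P_j$ so small that its Hölder quotient is at most $2^{-j}$ at distances in $[h_{j-1},1]$. As $P_j$ is Lipschitz, the same bound holds at distances below some $h_j<h_{j-1}/2$. At any given distance at most one perturbation exceeds its bound $2^{-j}$, and its quotient is uniformly bounded. So the sum satisfies the Hölder assumption.

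The limit operator is monotone, and it is a convex gradient in Cases II and III. It has a solution: take the origin in the first block, a common point of the nested compact solution sets in the second, and $\zeta=0$. Every stage contains two iterates at distance at least 1, so the run does not converge. Finally, take $g=I$ and $T=F/\rho$. □

**Corollary 5.1** *Let $\gamma=1$, and let $\{\eta_k\}$ be any positive sequence. There is a solvable problem in $\mathbb R^3$, with $g=I$ and $T$ a uniformly continuous convex gradient, that has a nonconvergent run satisfying both (A) and (R).*

*Proof* Use the coordinate $\zeta$ and the planar Case III block of Lemma 5.2. Apart from the Hölder bound, that construction needs only $\varepsilon\le\delta=o(A)$ and $A\to0$.

At each stage choose $\delta$ small and $A=\sqrt\delta$. The perturbation and the initial jump are $O(A)$, and the orbit has $O(1/(\delta A))$ steps, uniformly in $\varepsilon$. Now choose $\varepsilon$ below $\beta_k$ for all these steps. The exact continuation eventually enters an open set where the operator vanishes, and for $\gamma=1$ it then comes to rest in one step. The stages are joined as before, with a uniformly convergent sum. □

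## 6 Relationship to some existing methods

- *Method of Bnouhachem and Noor* [1]. Square summable relative tolerances go back to He [5]; see also [4]. With test (R), they suffice in Case III exactly when $\alpha\ge(\sqrt5-1)/2$. In Case II, nonincreasing square summable tolerances suffice exactly when $\alpha\ge\sqrt3-1$. In Case I they suffice for no $\alpha<1$. Each threshold is the condition $p\ge2$. When $p>2$, Theorem 4.1(c) relaxes both the test and the summability condition of [1], for gradient problems (2.1) with a fixed parameter and nonincreasing tolerances. Corollary 5.1 shows that under the continuity assumption of [1] alone, distance tests cannot replace the residual test.

- *Method of Zeng and Yao* [12]. Summable residual errors, combined with (4.3), already give the sufficient condition $\sum\eta_k^\alpha<\infty$ for (A). We have shown that this exponent is optimal in Cases I and II, and that it improves to $\min\{1,\alpha+\alpha^2\}$ in Case III. The sufficient condition for (R) in Case I is a direct adaptation of He's argument, and the new point there is its sharpness.

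- *Douglas–Rachford splitting* [8]. The exact iteration (4.1) is this method with relaxation. Eckstein and Bertsekas [3] allow summable distance errors with no continuity assumption. Their scheme stores $z_k$, whereas the implicit method recomputes $z_k=x_k+F(x_k)$ at the inexact point. This recomputation causes the exponents $q<1$. Recent work treats additive errors in the stored variable [9], and nonsummable errors in regularized proximal methods [7].

The examples concern convergence of the iterates, and we make no negative claim about their residuals. We have also not classified the borderline tolerances for which $\sum\eta_k^\sigma=\infty$ while $k\eta_k^\sigma$ is bounded. For $\eta_k=(k+1)^{-s}$, this leaves only $s=1/\sigma$ undecided.
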